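\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal inference above the Kesten--Stigum threshold in asymmetric block models with vertex labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sparse stochastic block model with two communities of relative sizes $p$ and $1-p$, in which each vertex carries a label whose distribution depends on its community. Stegehuis and Massouli\'e showed that local belief propagation becomes optimal as the average degree tends to infinity, provided that a certain function has a unique fixed point. We show that at and above the Kesten--Stigum threshold neither the limit nor the proviso is needed: once the average degree exceeds an absolute constant, belief propagation is optimal for every $p$ and all informative labels. The same holds at every degree if the signal-to-noise ratio is at least $7$, or at least $4$ in the assortative case. Below the threshold, we determine exactly for which parameters some label distribution produces multiple fixed points.
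\end{abstract}

\section{Introduction}
Network data rarely consist of edges alone. Vertices usually come with attributes, and these are often correlated with the groups that one would like to find. The basic question is then whether a fast algorithm can combine the two sources of information as well as an algorithm with unlimited running time.

We study this question in the stochastic block model (SBM) with two communities of relative sizes $p$ and $1-p$ and common average degree $d$. The strength of the community structure is measured by a signal-to-noise ratio $\lambda$, and $\lambda=1$ is the Kesten--Stigum threshold. The natural fast algorithm is belief propagation (BP)~\cite{decelle}. Its accuracy is governed by the smallest fixed point of a distributional recursion, while the largest fixed point bounds the accuracy of all algorithms. BP is therefore optimal when the fixed point is unique.

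For $p=1/2$ and labels that are symmetric under exchanging the communities, uniqueness was conjectured in~\cite{kanade,mosselxu}. After partial results~\cite{mns16,mosselxu,acgp}, it was proved for all parameters by Yu and Polyanskiy~\cite{yu}. Gu and Polyanskiy~\cite{gu} treat several symmetric communities in a large range of parameters. For unequal communities at bounded degree, optimal recovery is known when the signal is sufficiently strong~\cite{chin}. Some restriction is necessary, because for very unequal communities detection is possible below the threshold~\cite{neeman}.

More is known in the limit $d\to\infty$, where the recursion reduces to a function $G$ of one variable. For vanishing side information, Caltagirone, Lelarge and Miolane~\cite{clm} derived this function and conjectured the structure of its fixed points from numerical evidence, and the limiting mutual information is given by a variational formula~\cite{lelarge}. The behavior changes at $p(1-p)=1/6$, which is also where the Kesten--Stigum bound stops being tight for reconstruction on trees of large degree~\cite{liu}. Stegehuis and Massouli\'e~\cite{sm} allowed arbitrary label distributions. Their main theorem states that BP is optimal in the limit $d\to\infty$ \emph{if} $G$ has a unique fixed point. They gave numerical examples in which this hypothesis fails, and left open when it holds.

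\paragraph*{Our contribution}
We work in the model of~\cite{sm}, with arbitrary $p$ and arbitrary label distributions.
\begin{itemize}
\item We prove that BP is optimal whenever $\lambda\ge1$ and $d\ge d_0$. The degree is fixed, and $d_0$ depends neither on $p$, nor on $\lambda$, nor on the labels. In particular, the result covers the threshold itself, and communities so small that the Gaussian approximation behind $G$ fails. If $p(1-p)\ge 1/6$, no condition on $\lambda$ is needed.
\item We give explicit conditions for optimality at every degree. One is $\lambda\ge7$, or $\lambda\ge4$ in the assortative case, for all $p$. Another compares the strength of the labels with the imbalance of the communities.
\item We find all pairs $(p,\lambda)$ for which the hypothesis of~\cite{sm} holds for every informative label distribution. It can fail precisely when $p(1-p)<1/6$ and $\lambda_*(p)<\lambda<1$, with an explicit $\lambda_*(p)$.
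\end{itemize}

\paragraph*{Notation}
We write $m_k(\pi)$ for the $k$th moment of a probability measure $\pi$, and $\pi\preceq\pi'$ if $\int f\dd\pi\le\int f\dd\pi'$ for all continuous convex $f$. The letter $Z$ denotes a standard normal variable independent of everything else.

\subsection{Model}
Each of $n$ vertices independently receives a spin $\sigma_i\in\{+,-\}$, with $\prob(\sigma_i=+)=p$. Without loss of generality $0<p\le1/2$. Two vertices are joined with probability $da/n$, $db/n$ or $dc/n$ if their spins are $++$, $+-$ or $--$ respectively. Here $a,b,c>0$ and $pa+(1-p)b=pb+(1-p)c=1$. Put
\[
\theta=1-b,\qquad \lambda=d\theta^2 .
\]
The model is assortative if $\theta>0$. We exclude the trivial case $\theta=0$. Given the spins, each vertex independently receives a label $L_i$ from a finite set, with distribution $\mu$ if $\sigma_i=+$ and $\nu$ if $\sigma_i=-$. The labels are \emph{informative} if $\mu\ne\nu$. As in~\cite{sm}, an estimator $T$ based on the graph and the labels is evaluated by
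\[
P_{succ}(T)=\frac1n\sum_{i=1}^n\big(\prob(T_i=+\mid\sigma_i=+)+\prob(T_i=-\mid\sigma_i=-)-1\big),
\]
and $T^{opt}$ denotes a maximizer.

It is convenient to standardize the spins. Let $\gamma=\sqrt{(1-p)/p}\ge1$, and let $S_i=\gamma$ if $\sigma_i=+$ and $S_i=-1/\gamma$ otherwise. The edge probabilities become $d(1+\theta S_iS_j)/n$, and $-\gamma^{-2}<\theta<1$. Define
\[
I=[-1/\gamma,\gamma],\qquad s=\gamma-1/\gamma,\qquad v(x)=1+sx-x^2=(1+\gamma x)(1-x/\gamma).
\]
The first four moments of $S$ are $0,1,s,1+s^2$. Under any distribution of $S$ with mean $x\in I$, its variance is $v(x)$. We also set
\[
V=\max v=v(s/2)=1+\frac{s^2}4=\frac1{4p(1-p)}\in[\gamma^2/4,\gamma^2].
\]
Thus $p(1-p)\ge1/6$ is equivalent to $s^2\le2$. The interval $\theta I$ lies in the interior $I^\circ$ of $I$.

\subsection{Labeled Galton--Watson trees}
The neighborhood of a vertex converges to a Galton--Watson tree with Poisson$(d)$ offspring, in which a child of a vertex with spin $S$ has a spin with mean $\theta S$~\cite{mns15,sm}. We describe an observation of $S$ by the law $\pi$ of the resulting posterior mean. This is a probability measure on $I$ with mean zero, and we call such measures \emph{belief laws}. Given $S$, the posterior mean has law $(1+yS)\pi(\dd y)$. The belief law of one label is denoted by $\pi_L$. Every finitely supported belief law arises from some pair $\mu,\nu$.

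If the prior mean of $S$ is changed to $u\in I^\circ$, the observation $y$ has law $(1+uy)\pi(\dd y)$, and by Bayes' rule (compare~\cite{bcmr}) the posterior mean is
\[
u\oplus y=\frac{u+y+suy}{1+uy}=u+\frac{y\,v(u)}{1+uy}.
\]
We write $P_\pi g(u)=\int(1+uy)g(u\oplus y)\pi(\dd y)$. Direct computation gives
\begin{equation}\label{eq:calc}
v(u\oplus y)=\frac{v(u)v(y)}{(1+uy)^2},\qquad
\frac{\partial^2}{\partial u^2}\big[(1+uy)f(u\oplus y)\big]=\frac{v(y)^2f''(u\oplus y)}{(1+uy)^3}.
\end{equation}
Two conditionally independent observations together have the belief law $\pi\oplus\pi'$ given by
\[
\int f\,\dd(\pi\oplus\pi')=\iint(1+xy)f(x\oplus y)\,\pi(\dd x)\pi'(\dd y),
\]
where the integrand is zero if $1+xy=0$. This operation is bilinear and weakly continuous, and by~\eqref{eq:calc} it preserves $\preceq$.

Let $\theta\pi$ be the image of $\pi$ under $y\mapsto\theta y$. One generation of the tree acts on belief laws by the density evolution map
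\begin{equation}\label{eq:DE}
\D\pi=\sum_{m\ge0}\me^{-d}\frac{d^m}{m!}\;\pi_L\oplus(\theta\pi)^{\oplus m}.
\end{equation}
This map is also continuous and monotone. Observing the labels up to depth $t$ gives the belief law $\pi_t^-=\D^{t+1}\delta_0$. Observing in addition the spins at depth $t$ gives $\pi^+_t=\D^t(p\delta_\gamma+(1-p)\delta_{-1/\gamma})$. By monotonicity these converge to fixed points $\pi^-$ and $\pi^+$, and every fixed point $\pi$ satisfies $\pi^-\preceq\pi\preceq\pi^+$. We call a fixed point \emph{nontrivial} if it differs from $\delta_0$. With informative labels, all fixed points are nontrivial.

\subsection{Local belief propagation}
Let $y(\ell)=\E[S\mid L=\ell]$, and let $\mathcal N_i$ be the set of neighbors of $i$. Starting from $y^0_{i\to j}=y(L_i)$, the algorithm computes
\[
y^k_{i\to j}=y(L_i)\oplus\bigoplus_{l\in\mathcal N_i\setminus\{j\}}\theta y^{k-1}_{l\to i}\quad(1\le k<t),\qquad
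y^t_i=y(L_i)\oplus\bigoplus_{l\in\mathcal N_i}\theta y^{t-1}_{l\to i}.
\]
The estimator $T^t_{BP}$ outputs the sign of $y_i^t$. Up to a change of variables this is Algorithm~1 of~\cite{sm}, except that we include the prior in the initial messages and place the decision threshold at the prior, as the Bayes rule for $P_{succ}$ requires. For fixed $t$ the running time is linear.

\section{Properties of local belief propagation}
Our main result removes the limit $d\to\infty$ and the fixed point hypothesis from~\cite[Theorem~1]{sm}.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ with the following property. Let $p$, $\mu$ and $\nu$ be arbitrary, and assume one of the following:
\begin{enumerate}[(i)]
\item $d\ge d_0$ and $\lambda\ge1$;
\item $d\ge d_0$ and $p(1-p)\ge1/6$;
\item $\lambda\ge7$, or $\lambda\ge4$ and $\theta>0$.
\end{enumerate}
Then $\D$ has at most one nontrivial fixed point. If the labels are informative, then
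\begin{equation}\label{eq:opt}
\lim_{t\to\infty}\lim_{n\to\infty}P_{succ}(T^t_{BP})=\lim_{n\to\infty}P_{succ}(T^{opt})=\sqrt V\int|y|\,\pi^+(\dd y).
\end{equation}
\end{theorem}

To describe the remaining parameters at large degree, put
\[
q_L(\alpha)=\E\Big[\E[S\mid L,\sqrt\alpha S+Z]^2\Big].
\]
This makes sense for any belief law $\pi_L$, and we write $q_0$ when $\pi_L=\delta_0$. The function of~\cite{sm} is $G(\alpha)=\lambda q_L(p(1-p)\alpha)/(p(1-p))$, so up to scaling its fixed points are the solutions of
\begin{equation}\label{eq:G}
\alpha=\lambda q_L(\alpha).
\end{equation}
For $r\in[0,1]$ and $\xi>0$, let $\sigma=\pm1$ with $\prob(\sigma=1)=r$, let $W=\Var(\sigma\mid\sqrt\xi\sigma+Z)$, and define
\[
M_\xi(r)=\E W,\qquad F_\xi(r)=\E W^2,\qquad \Phi_\xi=M_\xi+\xi F_\xi .
\]
For $p(1-p)<1/6$, define $\lambda_*(p)$ by
\begin{equation}\label{eq:lstar}
\frac1{\lambda_*(p)}=\sup\Big\{V^2\,\frac pr\,F_\xi(r)\;:\;p\le r\le\tfrac12,\ \xi>0,\ V\,\frac pr\,\Phi_\xi(r)>1\Big\}.
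\end{equation}

\begin{theorem}\label{thm:phase}
If $p(1-p)<1/6$, then $0<\lambda_*(p)<1$, and $\lambda_*(p)$ is of order $p$ as $p\to0$. For fixed $p$ and $\lambda>0$ the following holds.
\begin{enumerate}[(a)]
\item If $p(1-p)<1/6$ and $\lambda_*(p)<\lambda<1$, there are informative labels for which $G$ has at least three fixed points and $\pi^-\ne\pi^+$ for all large $d$.
\item In all other cases, $G$ has exactly one fixed point for all informative labels.
\end{enumerate}
\end{theorem}

At any degree, labels can also compensate for the imbalance.

\begin{proposition}\label{prop:labels}
Let the labels be informative. If $p=1/2$, or if $\theta>0$ and
\[
d_{TV}(\mu,\nu)\ge\frac{1-2p}{2p(1-p)}\cdot\frac{1-\theta}{1+\theta},
\]
then $\D$ has a unique fixed point and~\eqref{eq:opt} holds, for every $d$.
\end{proposition}

\paragraph{Sharpness}
By Theorem~\ref{thm:phase}(a), neither the constant $1$ in (i) nor the constant $1/6$ in (ii) can be lowered without losing uniqueness. That statement concerns fixed points. We do not claim that BP is suboptimal whenever there are several of them.

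\paragraph{Weak labels}
Since $d_0$ does not depend on the labels, their strength may tend to zero at fixed $d$. The right side of~\eqref{eq:opt} is always at least its value without labels. Hence arbitrarily weak labels allow a local algorithm to do as well as an estimator that sees no labels but is told all spins far from the vertex.

\paragraph{The role of the labels in the proof}
Labels split the vertices into classes with different priors. Some classes may be far more unbalanced than the whole population, which makes arbitrary labels hard to handle. The key step, Lemma~\ref{lem:gauss}, shows that wherever $q_0(\alpha)/\alpha$ decreases, $q_L(\alpha)/\alpha$ decreases at least as fast, for every label distribution. The Gaussian limit gives no uniform information when $p\to0$ or when the fixed points approach $\delta_0$. These two regimes are treated directly on the tree.

\section{Proof of Theorem~\ref{thm:main}}
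We first work on the tree and return to the graph at the end.

\subsection{Comparing two fixed points}
For belief laws $\pi_0\preceq\pi_1$, define their \emph{gap} by $U(x)=\int(y-x)_+(\pi_1-\pi_0)(\dd y)$. Then $0\le U(x)\le\min(\gamma-x,x+1/\gamma)$, and Taylor's formula gives $\int f\dd(\pi_1-\pi_0)=\int_I f''U\dd x$ for $f\in C^2(I)$. In particular, $U=0$ only if $\pi_0=\pi_1$. For a belief law $\rho$, put
\[
K^\rho_w(u)=\int\frac{w(u\oplus y)\,v(y)^2}{(1+uy)^3}\,\rho(\dd y)=\frac{P_\rho(v^2w)(u)}{v(u)^2},
\]
where the endpoints of $I$ contribute zero to the integral.

\begin{lemma}\label{lem:gap}
Let $U$ be the gap of $\pi_0\preceq\pi_1$, let $\hat U$ be the gap of $\D\pi_0\preceq\D\pi_1$, and let $\rho_\tau=\D((1-\tau)\pi_0+\tau\pi_1)$. If $w$ is continuous on $I$, or nonnegative and measurable on $I^\circ$, then
\begin{equation}\label{eq:gap}
\int_I w\hat U\,\dd x=\lambda\int_0^1\!\!\int_I K_w^{\rho_\tau}(\theta x)\,U(x)\,\dd x\,\dd\tau .
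\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be continuous and $f''=w$. Differentiating~\eqref{eq:DE} term by term gives
\[
\frac{\dd}{\dd\tau}\int f\dd\rho_\tau=d\int P_{\rho_\tau}f(\theta x)\,(\pi_1-\pi_0)(\dd x)=d\theta^2\int_I(P_{\rho_\tau}f)''(\theta x)\,U(x)\,\dd x .
\]
Now use~\eqref{eq:calc} and integrate over $\tau$. Both sides of~\eqref{eq:gap} integrate $w$ against finite positive measures, so the identity extends to nonnegative measurable $w$.
\end{proof}

The next lemma is a version, without symmetry assumptions, of the potential function method of~\cite{acgp}.

\begin{lemma}\label{lem:crit}
Let $\pi$ be a fixed point, and let $g=v$ or $g=\sqrt v$. If
\[
\lambda\,\frac{v(x)^2}{v(\theta x)^2}\,P_\pi g(\theta x)<g(x)\qquad\text{for all }x\in I^\circ,
\]
then $\pi=\pi^+$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gap} to $\pi\preceq\pi^+$ with $w=g/v^2$. Then $\hat U=U$ and $\int wU<\infty$. Since $\rho_\tau\succeq\pi$ and $g$ is concave, $P_{\rho_\tau}g\le P_\pi g$. Therefore $\lambda K^{\rho_\tau}_w(\theta x)<w(x)$ on $I^\circ$, and~\eqref{eq:gap} forces $U=0$.
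\end{proof}

\subsection{Strong signals and small communities}
For a nontrivial fixed point $\pi$ and $u\in I^\circ$, define
\[
J(u)=\int\frac{y^2}{1+uy}\,\pi(\dd y)>0,\qquad \eta(u)=v(u)J(u),\qquad k(u)=\lambda v(u)J(\theta u).
\]
Define $\eta_L$ from $\pi_L$ in the same way. Under the prior $u$, the posterior mean has variance $v(u)\eta(u)$. So the minimal mean square error is $P_\pi v(u)=v(u)(1-\eta(u))$. For any belief law we write $\alpha(\pi)=\lambda m_2(\pi)$.

Part (a) below uses a linear estimator, in the spirit of~\cite{ekps}. Part (b) follows the use of the Bhattacharyya coefficient in~\cite{acgp}.

\begin{lemma}\label{lem:est}
Let $\pi$ be a nontrivial fixed point, $\alpha=\alpha(\pi)$ and $u\in I^\circ$.
\begin{enumerate}[(a)]
\item $(1-\eta(u))(1+\eta_L(u)+k(u))\le1$.
\item $P_\pi\sqrt v=B\sqrt v$, where $B=\int\sqrt v\,\dd\pi\le\me^{-k(u)/2}$.
\item If $\lambda\ge1$, then $\bar x=\theta m_3(\pi)/m_2(\pi)$ satisfies $(s-2\bar x)^2\le(1+\alpha)D$, where
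\[
D=2(1+\bar x^2)+4\alpha(1+s\bar x)+\alpha^2(1+s^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda$ be $d$ times the measure $\theta\pi$. Since $\pi=\D\pi$, it is the belief law of a label together with a Poisson process $\{x_i\}$ of intensity $(1+xS)\Lambda(\dd x)$.

(a) Put $j=\lambda J(\theta u)=\int x^2(1+ux)^{-1}\Lambda(\dd x)$. Because $\int x\,\Lambda(\dd x)=0$, the estimator $u+j^{-1}\sum_i x_i/(1+ux_i)$ has conditional mean $S$ given $S$. Under the prior $u$ its mean square error is $1/j$. The posterior mean given the label has mean square error $v(u)(1-\eta_L(u))$, and the two errors are uncorrelated. Their best convex combination gives $1/(1-\eta)\ge1/(1-\eta_L)+k$ when $\eta<1$, which implies (a).

(b) The first claim follows from~\eqref{eq:calc}. It shows that $\int\sqrt v$ is multiplicative under $\oplus$, so that $B\le\exp(-d(1-B'))$ with $B'=\int\sqrt v\,\dd(\theta\pi)$. By Cauchy--Schwarz,
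\[
B'^2\le\int\frac{v(x)}{1+ux}\,(\theta\pi)(\dd x)=\frac{P_{\theta\pi}v(u)}{v(u)}=1-\frac{k(u)}d .
\]
Hence $d(1-B')\ge k(u)/2$.

(c) Use the prior $0$, and let $X_1=\sum_ix_i$ and $X_2=\sum_{i\ne l}x_ix_l$. Given $S$, the intensity has first moment $\alpha S$ and second moment $\alpha(1+\bar xS)$. Therefore
\begin{gather*}
\E[X_2\mid S]=\alpha^2S^2,\qquad \E[X_1X_2\mid S]=\alpha^3S^3+2\alpha^2S(1+\bar xS),\\
\E[X_2^2\mid S]=\alpha^4S^4+4\alpha^3S^2(1+\bar xS)+2\alpha^2(1+\bar xS)^2 .
\end{gather*}
The residual $e=S-X_1/(1+\alpha)$ has $\E e^2=1/(1+\alpha)$ and $\E[eX_2]=\alpha^2(s-2\bar x)/(1+\alpha)$, while $\E X_2^2=\alpha^2D$. Subtracting the best multiple of $X_2$ from $e$, and using $\lambda\ge1$, we obtain
\[
1-\alpha\le1-m_2(\pi)\le\frac1{1+\alpha}-\frac{\alpha^2(s-2\bar x)^2}{(1+\alpha)^2D}.
\]
Since $\alpha>0$, this rearranges to (c).
\end{proof}

\begin{lemma}\label{lem:strong}
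Under condition (iii), $\D$ has at most one nontrivial fixed point. The same holds eventually along every sequence of models with $1\le\lambda<7$, $\theta\to0$ and $p\to0$.
\end{lemma}
\begin{proof}
Let $\pi$ be a nontrivial fixed point and $R=\sup_{x\in I}v(x)/v(\theta x)\ge1$. By Lemmas~\ref{lem:crit} and~\ref{lem:est}(b), it suffices to find $u$ with
\begin{equation}\label{eq:bhat}
\lambda R^{3/2}\me^{-k(u)/2}<1 .
\end{equation}
Lemma~\ref{lem:est}(a) gives $1/J(u)\le v(u)+1/(\lambda J(\theta u))$. When $\lambda>1$, iterating this gives $1/(\lambda J(\theta u))\le\sum_{m\ge1}\lambda^{-m}v(\theta^mu)$, and so
\begin{equation}\label{eq:klow}
k(u)\ge(\lambda-1)\,\frac{v(u)}{\sup_{m\ge1}v(\theta^mu)} .
\end{equation}

\emph{Case $\theta>0$, $\lambda\ge4$.} The function $v$ increases up to $s/2$ and then decreases. So $v(x)/v(\theta x)$ is at most $1$ if $x\le0$ or $\theta x\ge s/2$, and it decreases on $[s/2,s/(2\theta)]$. Hence $R$ is attained at some $u\in[0,s/2]$, where~\eqref{eq:klow} reads $k(u)\ge(\lambda-1)R$. The function $\lambda R^{3/2}\me^{-(\lambda-1)R/2}$ decreases in both $R\ge1$ and $\lambda\ge4$, so it is at most $4\me^{-3/2}<1$.

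\emph{Case $\theta<0$, $\lambda\ge7$.} Concavity and $\theta>-\gamma^{-2}$ give $v(\theta x)\ge\min\{1,v(-x/\gamma^2)\}$. Moreover $v(x)\le\gamma^2$, and $v(x)/v(-x/\gamma^2)=(1+\gamma x)/(1+x/\gamma^3)\le\gamma^2$ on $I^\circ$. Thus
\begin{equation}\label{eq:Rneg}
R\le\gamma^2\qquad\text{whenever }\theta<0 .
\end{equation}
Take $u=s/2$. For $m\ge1$ we have $v(\theta^mu)\le1+s^2/(2\gamma^4)\le29/27$, because $s^2/\gamma^4=\gamma^{-2}(1-\gamma^{-2})^2\le4/27$. Write $\gamma=\me^h$, so that $V=\cosh^2h\ge1+h^2$, and put $C=27(\lambda-1)/58$. By~\eqref{eq:klow}, the logarithm of the left side of~\eqref{eq:bhat} is at most
\[
\log\lambda+3h-C(1+h^2)\le\log\lambda-C+\frac9{4C}.
\]
The right side decreases in $\lambda\ge7$, and at $\lambda=7$ it equals $\log7-\frac{81}{29}+\frac{29}{36}<0$.

\emph{Case $1\le\lambda<7$, $\theta\to0$, $\gamma\to\infty$.} In Lemma~\ref{lem:est}(c) we have $|\bar x|\le|\theta|\gamma$ and $\alpha\le7$. Dividing by $\gamma^2$ gives $1\le(1+\alpha)\alpha^2+o(1)$, so eventually $\alpha\ge1/2$. Let $R_0=\gamma^2/(1+|\theta|\gamma^2)$, which tends to infinity. Then
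\[
k(s/2)\ge\frac{V\alpha}{1+|\theta|\gamma^2}\ge\frac{R_0}8 .
\]
We also have $R\le2R_0$. For $\theta<0$ this follows from~\eqref{eq:Rneg} and $|\theta|\gamma^2<1$. For $0<\theta\le1/2$ it follows from $v(\theta x)\ge\theta v(x)+1/2$ and $v\le\gamma^2$. So the left side of~\eqref{eq:bhat} is at most $7(2R_0)^{3/2}\me^{-R_0/16}$, which tends to zero.
\end{proof}

\subsection{The Gaussian limit}
We need the central limit theorem of~\cite{clm,sm} in a form where all parameters may vary.

\begin{lemma}\label{lem:clt}
Consider a sequence of models in which $\theta\to0$, $p$ has a positive limit and $\pi_L$ converges weakly. Let $\pi$ be a sequence of belief laws with $\alpha(\pi)\to\alpha<\infty$. Then $\D\pi$ converges weakly to the law of $\E[S\mid L,\sqrt\alpha S+Z]$, computed with the limiting $p$ and $\pi_L$.
\end{lemma}
\begin{proof}
Given $S$, the children contribute a Poisson process of intensity $(1+xS)\Lambda(\dd x)$, with $\Lambda$ equal to $d$ times $\theta\pi$. Its total mass does not depend on $S$. So its log-likelihood ratio is the sum over its points of
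\[
\log\frac{1+\gamma x}{1-x/\gamma}=2\sqrt V\Big(x-\frac s2x^2\Big)+O(|x|^3).
\]
The summands tend to zero uniformly. Given $S$, the sum has mean $2\sqrt V\alpha(S-s/2)+o(1)$ and variance $4V\alpha+o(1)$. It therefore converges to the normal law with these parameters, which is the conditional law of the log-likelihood ratio of $\sqrt\alpha S+Z$. Continuity of $\oplus$ completes the proof.
\end{proof}

Write $2r-1=\tanh h$ and $H_\xi f(h)=\me^{-\xi/2}\E f(h+\sqrt\xi Z)$. Given $Y=\sqrt\xi\sigma+Z$, the posterior mean of $\sigma$ is $\tanh(h+\sqrt\xi Y)$. The density of $Y$ with respect to the law of $Z$ is $\me^{-\xi/2}\cosh(h+\sqrt\xi Y)/\cosh h$. Hence
\begin{equation}\label{eq:heat}
M_\xi(r)=\frac{H_\xi\sech(h)}{\cosh h},\qquad F_\xi(r)=\frac{H_\xi\sech^3(h)}{\cosh h}.
\end{equation}
With $\mathcal Af=(f''-f)/2$ we have $\partial_\xi H_\xi=H_\xi\mathcal A=\mathcal AH_\xi$, and
\begin{equation}\label{eq:sech}
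\mathcal A\sech=-\sech^3,\qquad \mathcal A\sech^3=4\sech^3-6\sech^5 .
\end{equation}
In particular $\partial_\xi M_\xi=-F_\xi$. Let $r_L=\prob(\sigma=+\mid L)$, which has mean $p$. Since $S=s/2+\sqrt V\sigma$, we obtain with $\xi=V\alpha$ that
\begin{equation}\label{eq:qMF}
q_L(\alpha)=1-V\E M_\xi(r_L),\qquad q_L'(\alpha)=V^2\E F_\xi(r_L),\qquad q_L(\alpha)-\alpha q_L'(\alpha)=1-V\E\Phi_\xi(r_L).
\end{equation}
The middle identity says that $q_L'(\alpha)$ is the integral of $v^2$ against the limit law in Lemma~\ref{lem:clt}.

\begin{lemma}\label{lem:shape}
Let $f=c_1M_\xi+c_2F_\xi$ with $c_1\ge0$ and $c_2>0$. Then $f(r)=f(1-r)$, and there is $r_0\in[0,1/2)$ such that $f$ is strictly convex on $[0,r_0]$ and strictly concave on $[r_0,1-r_0]$.
\end{lemma}
\begin{proof}
The symmetry is clear. The second derivative of $\varphi(h)/\cosh h$ with respect to $\tanh h$ is $2\cosh^3(h)\mathcal A\varphi(h)$. By~\eqref{eq:heat} and~\eqref{eq:sech}, $f''(r)$ therefore has the sign of
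\[
\int_0^\infty\psi(z)\,\me^{-z^2/(2\xi)}\cosh(hz/\xi)\,\dd z,\qquad \psi=\sech^3\cdot\,(4c_2-c_1-6c_2\sech^2).
\]
If $\psi<0$ everywhere, take $r_0=0$. Otherwise $\psi$ is negative on $[0,z_0)$ and positive on $(z_0,\infty)$ for some $z_0$. The ratio $\cosh(hz/\xi)/\cosh(hz_0/\xi)$ decreases in $|h|$ if $z<z_0$ and increases if $z>z_0$. So the integral divided by $\cosh(hz_0/\xi)$ is strictly increasing in $|h|$. This gives the stated shape. We have $r_0<1/2$ because $f$ is positive on $(0,1)$ and vanishes at the endpoints.
\end{proof}

\begin{lemma}\label{lem:gauss}
There is $\alpha_0=\alpha_0(p)\in[0,\infty)$, equal to zero exactly when $p(1-p)\ge1/6$, such that:
\begin{enumerate}[(a)]
\item $q_0-\alpha q_0'$ is negative on $(0,\alpha_0)$ and positive on $(\alpha_0,\infty)$;
\item for every belief law $\pi_L$, we have $q_L-\alpha q_L'\ge q_0-\alpha q_0'$ at all positive $\alpha\ge\alpha_0$;
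\item if $\lambda\ge1$ or $p(1-p)\ge1/6$, then for every belief law $\pi_L$, equation~\eqref{eq:G} has at most one positive solution, and $\lambda q_L'<1$ there.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $\tanh h=2p-1$, so that $\cosh^2h=V$, and let $\chi=2\sech^3-3\sech^5$. By~\eqref{eq:heat}--\eqref{eq:qMF}, $q_0''(\xi/V)$ has the sign of
\[
\mathcal I(\xi)=\int_0^\infty\big(\chi(h+z)+\chi(h-z)\big)\me^{-z^2/(2\xi)}\dd z .
\]
Note that $\mathcal I(\infty)=\int_{\mathbb R}\chi=\pi-9\pi/8<0$.

Put $y=\sinh^2z$. The two numbers $\cosh(h\pm z)$ have product $X=V+y$, and the square of their sum is $\Sigma=4V(1+y)$. The sums of their third and fifth powers are $\sqrt\Sigma(\Sigma-3X)$ and $\sqrt\Sigma(\Sigma^2-5\Sigma X+5X^2)$. So $\chi(h+z)+\chi(h-z)$ has the sign of
\begin{align*}
Q(y)&=2X^2(\Sigma-3X)-3(\Sigma^2-5\Sigma X+5X^2)\\
&=V^2(2V-3)+2V(V-1)(4V-15)\,y+(-32V^2+50V-15)\,y^2+2(4V-3)\,y^3 .
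\end{align*}

If $p(1-p)\ge1/6$, then $1\le V\le3/2$. The first two coefficients of $Q$ are nonpositive and not both zero, and the last is positive. By Descartes' rule, the integrand of $\mathcal I$ changes sign exactly once, from negative to positive, say at $z_0$. Hence $\me^{z_0^2/(2\xi)}\mathcal I(\xi)\le\mathcal I(\infty)<0$, and $q_0$ is strictly concave.

If $p(1-p)<1/6$, the cubic $Q$ is positive at $0$ and at infinity, so it changes sign at most twice on $(0,\infty)$. The number of zeros of a Laplace transform, counted with multiplicity, is at most the number of sign changes of the transformed function~\cite[Part~V, Problem~80]{polya}. Applying this in the variables $z^2$ and $1/(2\xi)$ shows that $\mathcal I$ has at most two zeros. It is positive for small $\xi$ and negative for large $\xi$, so it has exactly one. Thus $q_0$ is first strictly convex and then strictly concave.

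In both cases (a) follows from $q_0(0)=0$ and $(q_0-\alpha q_0')'=-\alpha q_0''$. Here $\alpha_0$ is finite, since otherwise $q_0(\alpha)/\alpha$ would increase forever although $q_0\le1$.

(b) Let $\Phi=\Phi_{V\alpha}$. By (a) and~\eqref{eq:qMF}, $\Phi(p)\le1/V<4p$. On the other hand, \eqref{eq:heat} and dominated convergence give $\Phi(r)/r\to4$ as $r\to0$. We claim that $\Phi$ lies below its tangent at $p$ on all of $[0,1]$.

Take $r_0$ from Lemma~\ref{lem:shape}. Convexity gives $\Phi(r)\ge4r$ on $[0,r_0]$. So $p>r_0$, and $\Phi(r)/r$ has a negative derivative somewhere in $(r_0,p)$. At that point $\Phi(r)-r\Phi'(r)>0$. This expression increases on $[r_0,1/2]$ by concavity, so it is positive at $p$. In other words, the tangent at $p$ lies above $\Phi$ at $0$. It lies above $\Phi$ on $[r_0,1/2]$ by concavity, and hence on $[0,r_0]$ by convexity. Its slope is nonnegative, so by symmetry it lies above $\Phi$ on $[1/2,1]$ too. This proves the claim.

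Since $\E r_L=p$, the claim gives $\E\Phi(r_L)\le\Phi(p)$. By~\eqref{eq:qMF}, this is (b).

(c) By (a) and $q_0'(0)=1$, we have $q_L(\alpha)\ge q_0(\alpha)>\alpha$ on $(0,\alpha_0]$. So under either hypothesis every positive solution lies in $(\alpha_0,\infty)$. On that interval $q_L-\alpha q_L'>0$ by (a) and (b). Thus $q_L(\alpha)/\alpha$ is strictly decreasing there, and $\lambda q_L'<\lambda q_L/\alpha=1$ at a solution.
\end{proof}

\subsection{Fixed points close to the trivial law}
Moment expansions near the threshold were used for reconstruction in~\cite{sly,liu,ricci}. Here we need one for the difference of two fixed points, with errors that are uniform in the labels. Put
\[
\varepsilon=m_2(\pi_L),\qquad\kappa=s^2/2-1,\qquad\beta=2s^2-1 .
\]

\begin{lemma}\label{lem:small}
Consider a sequence of models in which $\theta\to0$, and $\gamma$, $\lambda$ and $1/\lambda$ are bounded. Let $\pi$ be a nontrivial fixed point with $\alpha_-:=\alpha(\pi)\to0$. Then
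\begin{equation}\label{eq:chord}
\frac1\lambda=1+(1+o(1))\frac\varepsilon{\alpha_-}+(1+o(1))\kappa\alpha_--(\beta+o(1))\alpha_-^2 .
\end{equation}
If moreover $\pi\ne\pi^+$ and $\alpha_+:=\alpha(\pi^+)\to0$, then
\begin{equation}\label{eq:slope}
\frac1\lambda=1+(1+o(1))\kappa(\alpha_-+\alpha_+)-(\beta+o(1))(\alpha_-^2+\alpha_-\alpha_++\alpha_+^2)+O(\varepsilon).
\end{equation}
\end{lemma}
\begin{proof}
Write $N=|m_3|+m_4$, so that $N=O(m_2)$. Let $\rho$ be a belief law and $|u|\le|\theta|\gamma$. We expand the integrand of $K_w^\rho(u)$ in $y$, with a remainder of order $y^4$, for $w(x)=1,x,x^2$. The linear terms integrate to zero. With all moments taken under $\rho$, this gives
\begin{align*}
K^\rho_1(u)&=1+(2\kappa-6su+6u^2)m_2-2sm_3+m_4+O(|\theta|N),\\
K^\rho_x(u)&=u+2sm_2+O(|\theta|m_2+N),\\
K^\rho_{x^2}(u)&=u^2+m_2+O(|\theta|m_2+N).
\end{align*}
For the first line we used that the integrand at $u=0$ is exactly $v(y)^2=1+2sy+2\kappa y^2-2sy^3+y^4$.

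For a pair $\pi_0\preceq\pi_1$ with gap $U$, let $\Delta_k=m_k(\pi_1)-m_k(\pi_0)=k(k-1)\int x^{k-2}U\dd x$. Define $\hat\Delta_k$ likewise from $\D\pi_0$ and $\D\pi_1$. Let a bar denote the average over $\tau\in[0,1]$ of a quantity evaluated at $\rho_\tau$. Lemma~\ref{lem:gap} yields
\begin{align}
\hat\Delta_2&=\lambda\Delta_2\big(1+2\kappa\bar m_2-2s\bar m_3+\bar m_4+O(|\theta|\bar N)\big)+O\big(|\theta|\bar m_2(|\Delta_3|+\Delta_4)\big),\label{eq:D2}\\
\hat\Delta_3&=\lambda\theta\Delta_3+\lambda\Delta_2\big(6s\bar m_2+O(|\theta|\bar m_2+\bar N)\big),\label{eq:D3}\\
\hat\Delta_4&=\lambda\theta^2\Delta_4+\lambda\Delta_2\big(6\bar m_2+O(|\theta|\bar m_2+\bar N)\big).\label{eq:D4}
\end{align}

\emph{Step 1: rough bounds.} Consider the pair $\delta_0\preceq\pi'$, where $\alpha'=\alpha(\pi')\to0$. The laws $\pi'_\tau=(1-\tau)\delta_0+\tau\pi'$ have moments $\tau m_k(\pi')$, and the moments of $\D\delta_0=\pi_L$ are $O(\varepsilon)$. Since $K_1^\rho$ is bounded, \eqref{eq:gap} gives $m_2(\D\pi'_\tau)=O(\varepsilon+\alpha')$. Since $K_1^\rho=1+O(m_2(\rho))$, it then gives
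\begin{equation}\label{eq:m2}
m_2(\D\pi')=\alpha'+O(\varepsilon+\alpha'^2).
\end{equation}
Let $N^*=\sup_\tau N(\D\pi'_\tau)$. Applying~\eqref{eq:D3} and~\eqref{eq:D4} to each pair $\delta_0\preceq\pi'_\tau$ gives $N^*=O(\varepsilon+\alpha'^2+|\theta|N(\pi')+\alpha'N^*)$, and hence
\begin{equation}\label{eq:N}
N^*=O(\varepsilon+\alpha'^2+|\theta|N(\pi')).
\end{equation}
If $\pi'$ is a fixed point, then $N(\pi')\le N^*$, so $N(\pi')=O(\varepsilon+\alpha'^2)$.

\emph{Step 2: third and fourth moments.} Consider either the segment from $\delta_0$ to $\pi$, with $A=\alpha_-$, or the segment from $\pi$ to $\pi^+$, with $A=\alpha_+$. In both cases $\varepsilon\le m_2(\pi)=O(A)$. Every $\pi'$ on the segment has $\alpha'\le A$ and, by Step~1, $N(\pi')=O(\varepsilon+A^2)$. For the pair $\delta_0\preceq\pi'$, \eqref{eq:m2} and~\eqref{eq:N} give $\bar m_2=\alpha'/2+O(\varepsilon+A^2)$ and $\bar N=O(\varepsilon+A^2)$. So by~\eqref{eq:D3} and~\eqref{eq:D4}, uniformly on the segment,
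\begin{equation}\label{eq:m34}
m_3(\D\pi')=3s\alpha'^2+O(\varepsilon)+o(A^2),\qquad m_4(\D\pi')=3\alpha'^2+O(\varepsilon)+o(A^2).
\end{equation}

\emph{Step 3: the second moment.} Apply~\eqref{eq:D2} to the endpoints of the segment. On the first segment, $|\Delta_3|+\Delta_4=O(\varepsilon+A^2)$ and $\bar m_2=O(\Delta_2)$. On the second, $\hat\Delta_k=\Delta_k$, so~\eqref{eq:D3} and~\eqref{eq:D4} give $|\Delta_3|+\Delta_4=O(A\Delta_2)$, while $\bar m_2=O(A)$. In both cases the last term of~\eqref{eq:D2} is $o(\Delta_2(\varepsilon+A^2))$. Inserting~\eqref{eq:m2} and~\eqref{eq:m34}, we find
\[
\frac{\hat\Delta_2}{\lambda\Delta_2}=1+\int_0^1\big(2\kappa\alpha_\tau-3\beta\alpha_\tau^2\big)\dd\tau+O(\varepsilon+|\kappa|A^2)+o(A^2),
\]
where $\alpha_\tau$ moves linearly from $0$ to $\alpha_-$, or from $\alpha_-$ to $\alpha_+$. The left side equals $1/\lambda-\varepsilon/\alpha_-$ on the first segment and $1/\lambda$ on the second. This proves~\eqref{eq:chord} and~\eqref{eq:slope}.
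\end{proof}

\subsection{From the tree to the graph}
The following reduction is standard~\cite{mosselxu,clm,sm}. We include the short argument.

\begin{lemma}\label{lem:graph}
If $\pi^-=\pi^+$, then~\eqref{eq:opt} holds.
\end{lemma}
\begin{proof}
For an observation with belief law $\pi$, the rule that outputs $+$ when $y\in E$ has success probability $(\gamma+1/\gamma)\int_Ey\,\pi(\dd y)$. The sign rule maximizes this, with value $\Psi(\pi)=\sqrt V\int|y|\dd\pi$. For fixed $t$, the ball of radius $t$ around a vertex, with its spins and labels, can be coupled to the tree with probability tending to one~\cite{mns15,sm}. Hence $P_{succ}(T_{BP}^t)\to\Psi(\pi_t^-)$.

For an upper bound on $P_{succ}(T^{opt})$, reveal all spins outside the set $\mathcal B$ of vertices at distance less than $t$. With probability tending to one, the ball of radius $t$ is a tree with at most $\log n$ vertices, and $|\sum_jS_j|\le n^{2/3}$. The posterior of the spins in $\mathcal B$ is then the tree posterior, reweighted by the product of $1-d(1+\theta S_iS_j)/n$ over the non-edges that meet $\mathcal B$. This product equals $\me^{-d|\mathcal B|}(1+o(1))$, uniformly in the unknown spins. Therefore $\limsup_nP_{succ}(T^{opt})\le\Psi(\pi_t^+)$. Now let $t\to\infty$.
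\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:graph} it suffices to prove the statement about fixed points, and Lemma~\ref{lem:strong} covers (iii). Suppose that no $d_0$ works. Then there is a sequence of models with $d\to\infty$, each satisfying
\begin{equation}\label{eq:hyp}
\lambda\ge1\quad\text{or}\quad\kappa\le0,
\end{equation}
and each having a nontrivial fixed point $\pi\ne\pi^+$. By Lemma~\ref{lem:strong} we have $\lambda<7$, so $\theta\to0$. Along a subsequence with $p\to0$ we would eventually have $\kappa>0$ and hence $\lambda\ge1$, contradicting Lemma~\ref{lem:strong}. So $\gamma$ is bounded.

Let $U\ne0$ be the gap of $\pi\preceq\pi^+$. Lemma~\ref{lem:gap} with $w=1$ gives
\begin{equation}\label{eq:one}
\int_IU\dd x=\lambda\int_0^1\!\!\int_IK_1^{\rho_\tau}(\theta x)\,U(x)\,\dd x\,\dd\tau .
\end{equation}
Since $K_1^{\rho_\tau}$ is bounded on $\theta I$, $\lambda$ stays away from zero. Pass to a subsequence along which $p$, $\lambda$, $\pi_L$, $\alpha_-=\alpha(\pi)$ and $\alpha_+=\alpha(\pi^+)$ converge. The limiting parameters satisfy~\eqref{eq:hyp}. By Lemma~\ref{lem:clt}, the limits of $\alpha_-$ and $\alpha_+$ solve~\eqref{eq:G} for these parameters.

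Suppose first that $\alpha_-$ has a positive limit $\alpha$. By Lemma~\ref{lem:gauss}(c), $\alpha_+$ has the same limit, and $\lambda q_L'(\alpha)<1$ in the limiting model. By Lemma~\ref{lem:clt}, $K_1^{\rho_\tau}(\theta x)\to q_L'(\alpha)$ along every choice of $\tau$ and $x$, and hence uniformly. This contradicts~\eqref{eq:one}.

So $\alpha_-\to0$, and thus $\varepsilon\to0$. By~\eqref{eq:chord}, $\lim\lambda\le1$. If $\lim\kappa>0$, then~\eqref{eq:chord} eventually gives $\lambda<1$, contrary to~\eqref{eq:hyp}. Hence $\lim\kappa\le0$. In the limiting model we then have $q_L=q_0$, and $q_0(\alpha)<\alpha$ for $\alpha>0$ by Lemma~\ref{lem:gauss}(a). So~\eqref{eq:G} has no positive solution, and $\alpha_+\to0$. Comparing~\eqref{eq:chord} with~\eqref{eq:slope} now gives
\[
0\le(1+o(1))\frac\varepsilon{\alpha_-}=(1+o(1))\kappa\alpha_+-(\beta+o(1))\alpha_+(\alpha_-+\alpha_+).
\]
This rules out $\lim\kappa<0$. So $\kappa\to0$ and $\beta\to3$, and eventually
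\[
\kappa\ge(3-o(1))(\alpha_-+\alpha_+)\ge5\alpha_->0 .
\]
Then~\eqref{eq:chord} gives $1/\lambda\ge1+(2-o(1))\alpha_-^2>1$. Both alternatives in~\eqref{eq:hyp} fail, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:phase}}
We first identify the labels that are most likely to create several fixed points. They reveal some vertices of the larger community and leave all other vertices unmarked.

\begin{lemma}\label{lem:extreme}
Let $p<1/2$ and $\xi>0$. For every random variable $r_L\in[0,1]$ with mean $p$, there is $r\in[p,1/2]$ such that $\E F_\xi(r_L)\le\frac prF_\xi(r)$ and $\E\Phi_\xi(r_L)\le\frac pr\Phi_\xi(r)$.
\end{lemma}
\begin{proof}
The pairs $(\E F_\xi(r_L),\E\Phi_\xi(r_L))$ form a compact convex set. Each of its points is dominated coordinatewise by a maximal point. A law representing a maximal point maximizes $\E f(r_L)$ for some nonzero combination $f$ of $F_\xi$ and $\Phi_\xi$ with nonnegative coefficients. Lemma~\ref{lem:shape} applies to $f$.

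Take a supporting line of the concave envelope of $f$ at $p$. A maximizing law is carried by the points where this line touches $f$. The line has positive slope, because $f$ attains its maximum only at $1/2$. By symmetry it does not touch $f$ on $(1/2,1]$. It does not touch $f$ on $(0,r_0)$, by strict convexity, and it touches at most once on $[r_0,1/2]$, by strict concavity. So the law is carried by $\{0,r\}$ for some $r\le1/2$, and its mass at $r$ is $p/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $p(1-p)<1/6$. By Lemma~\ref{lem:gauss}(a), the choice $r=p$, $\xi=V\alpha$ with $0<\alpha<\alpha_0$ is admissible in~\eqref{eq:lstar}. It gives the value $q_0'(\alpha)>q_0(\alpha)/\alpha>1$, so $\lambda_*<1$. From $F_\xi(r)\le M_\xi(r)\le4r$ we get $\lambda_*\ge4p(1-p)^2$. For $\xi=1$, the second derivative of $\Phi_\xi$ has the sign of $H_1(3\sech^3-6\sech^5)(h)$, which is positive for large $|h|$. So $\Phi_1(r)>4r$ for some fixed $r<1/2$. This pair is admissible for all $p\le r$, and gives $\lambda_*=O(p)$.

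(b) With informative labels, $q_L(0)>0$ and $q_L\le1$. So~\eqref{eq:G} has a solution, and all solutions are positive. Suppose there are two. By Lemma~\ref{lem:gauss}(c), $p(1-p)<1/6$ and $\lambda<1$. We claim that some $\alpha$ between them satisfies
\begin{equation}\label{eq:unstable}
\lambda q_L'(\alpha)>1\qquad\text{and}\qquad\alpha q_L'(\alpha)>q_L(\alpha).
\end{equation}
Since $q_L$ is analytic and bounded on $(0,\infty)$, the function $\lambda q_L(\alpha)-\alpha$ does not vanish identically between the two solutions. If it is negative somewhere, then there is a point at which it is negative and has a positive derivative. If it is positive somewhere, then there is a point at which $q_L(\alpha)/\alpha$ exceeds $1/\lambda$ and has a positive derivative. In either case~\eqref{eq:unstable} holds at that point. By~\eqref{eq:qMF} and Lemma~\ref{lem:extreme}, \eqref{eq:unstable} implies $\lambda>\lambda_*$.

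(a) Since $\lambda>\lambda_*$, definition~\eqref{eq:lstar} provides a label $L$ with $r_L\in\{0,r\}$ and an $\alpha$ satisfying~\eqref{eq:unstable}. By Lemma~\ref{lem:gauss}(a) and (b), we have $\alpha<\alpha_0$, and so $\alpha q_0'(\alpha)>q_0(\alpha)$. We construct a label, possibly trivial or continuous, for which the right side of~\eqref{eq:G} has slope greater than one at a positive solution.
\begin{itemize}
\item If $\lambda q_L(\alpha)\le\alpha$, append to $L$ an independent Gaussian observation of $S$ with signal-to-noise ratio $\alpha-\lambda q_L(\alpha)$. This translates $q_L$. Then $\lambda q_L(\alpha)$ is a solution, with slope $\lambda q_L'(\alpha)>1$.
\item If $\lambda q_0(\alpha)<\alpha<\lambda q_L(\alpha)$, erase $L$ with a suitable probability. This gives a convex combination $q$ of $q_0$ and $q_L$ with $\lambda q(\alpha)=\alpha$ and $\alpha q'(\alpha)>q(\alpha)$.
\item If $\lambda q_0(\alpha)\ge\alpha$, use the trivial label. The function $x\mapsto\lambda q_0(x)/x$ starts at $\lambda<1$ and has a positive derivative on $(0,\alpha]$, so it reaches $1$ on this interval.
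\end{itemize}
In each case the resulting function $q$ satisfies $\lambda q(\alpha_1)<\alpha_1$ and $\lambda q(\alpha_2)>\alpha_2$ for some $0<\alpha_1<\alpha_2$. These strict inequalities persist when the belief law of the label is replaced by a nearby finitely supported one different from $\delta_0$. Equation~\eqref{eq:G} then has solutions in $(0,\alpha_1)$, $(\alpha_1,\alpha_2)$ and $(\alpha_2,\infty)$.

Finally, fix these labels and let $d\to\infty$. Lemma~\ref{lem:clt} gives $m_2(\D\pi)-q_L(\alpha(\pi))\to0$ uniformly in $\pi$. Since $q_L$ increases, the sets $\{\alpha(\pi)\le\alpha_1\}$ and $\{\alpha(\pi)\ge\alpha_2\}$ are invariant under $\D$ for large $d$. The first contains $\delta_0$. The second contains $\pi_0^+$, because $\alpha(\pi_0^+)=\lambda>\alpha_2$. Hence $\pi^-\ne\pi^+$.
\end{proof}

\section{Proof of Proposition~\ref{prop:labels}}
\begin{proof}
Define $\eta$ and $k$ from $\pi^-$, and let $A(x)=\lambda v(x)/v(\theta x)$. Then $k(x)=A(x)\eta(\theta x)$. By Lemma~\ref{lem:crit} with $g=v$ and Lemma~\ref{lem:graph}, it suffices to show that
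\[
\zeta(x):=A(x)(1-\eta(\theta x))=A(x)-k(x)<1\qquad\text{on }I^\circ .
\]
We first check that
\begin{equation}\label{eq:A}
A(x)-A(\theta x)=\frac{\lambda(1-\theta)^2\,x\,\big(s-(1+\theta)^2x-s\theta^2x^2\big)}{v(\theta x)\,v(\theta^2x)}\le\eta_L(\theta x).
\end{equation}
If $p=1/2$, then $s=0$ and the middle expression is nonpositive. If $\theta>0$, we may assume $\lambda<4$ by Theorem~\ref{thm:main}. The middle expression can then be positive only for $0<x<s/(1+\theta)^2$. For such $x$ both factors in the denominator are at least $1$, so the expression is at most $s^2(1-\theta)^2/(1+\theta)^2$. For the same $x$, Cauchy--Schwarz gives
\[
\eta_L(\theta x)\ge\Big(\int|y|\,\pi_L(\dd y)\Big)^2=4p(1-p)\,d_{TV}(\mu,\nu)^2 .
\]
Since $s^2=(1-2p)^2/(p(1-p))$, the hypothesis yields~\eqref{eq:A}.

Now suppose that $\zeta(x)\ge1$. Lemma~\ref{lem:est}(a) gives $A(x)\ge1+\eta_L(\theta x)+k(\theta x)$, and so $\zeta(\theta x)\ge1$ by~\eqref{eq:A}. Iterating and using continuity, we get $\zeta(0)=\lambda(1-\eta(0))\ge1$. But Lemma~\ref{lem:est}(a) at $u=0$ reads $\eta(0)\ge(1-\eta(0))\eta_L(0)+\eta(0)\zeta(0)$. This is impossible, because $\eta_L(0)>0$ and $\eta(0)<1$.
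\end{proof}

\section{Conclusion}
For two communities and average degree above an absolute constant, no choice of community sizes and informative labels separates local belief propagation from the optimal estimator at or above the Kesten--Stigum threshold. In the large degree limit, multiple fixed points occur for some labels exactly when $p(1-p)<1/6$ and $\lambda_*(p)<\lambda<1$.

The constant $d_0$ comes from a compactness argument, and we have no numerical value for it. For $d<d_0$, our results cover only condition (iii) of Theorem~\ref{thm:main} and Proposition~\ref{prop:labels}. Whether $\lambda\ge1$ suffices at every degree remains open.

\begin{thebibliography}{99}
\bibitem{acgp} E.~Abbe, E.~Cornacchia, Y.~Gu, and Y.~Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. In \emph{COLT}, 2021. arXiv:2101.12601.
\bibitem{bcmr} C.~Borgs, J.~Chayes, E.~Mossel, and S.~Roch. The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels. In \emph{FOCS}, 2006.
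\bibitem{clm} F.~Caltagirone, M.~Lelarge, and L.~Miolane. Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680, 2016.
\bibitem{chin} B.~Chin and A.~Sly. Optimal reconstruction of general sparse stochastic block models. Preprint, 2021.
\bibitem{decelle} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84:066106, 2011.
\bibitem{ekps} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10:410--433, 2000.
\bibitem{gu} Y.~Gu and Y.~Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.
\bibitem{kanade} V.~Kanade, E.~Mossel, and T.~Schramm. Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory}, 62:5906--5917, 2016.
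\bibitem{lelarge} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 173:859--929, 2019.
\bibitem{liu} W.~Liu and N.~Ning. Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. arXiv:1812.06039, 2018.
\bibitem{mns15} E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162:431--461, 2015.
\bibitem{mns16} E.~Mossel, J.~Neeman, and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 26:2211--2256, 2016.
\bibitem{mosselxu} E.~Mossel and J.~Xu. Local algorithms for block models with side information. In \emph{ITCS}, 2016. arXiv:1508.02344.
\bibitem{neeman} J.~Neeman and P.~Netrapalli. Non-reconstructability in the stochastic block model. Preprint, 2014.
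\bibitem{polya} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{ricci} F.~Ricci-Tersenghi, G.~Semerjian, and L.~Zdeborov\'a. Typology of phase transitions in Bayesian inference problems. \emph{Phys. Rev. E}, 99:042109, 2019.
\bibitem{sly} A.~Sly. Reconstruction for the Potts model. \emph{Ann. Probab.}, 39:1365--1406, 2011.
\bibitem{sm} C.~Stegehuis and L.~Massouli\'e. Efficient inference in stochastic block models with vertex labels. arXiv:1806.07562, 2018.
\bibitem{yu} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
\end{thebibliography}

\end{document}
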